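# Can One Summary Be Optimal for Every Intersection Size?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min-wise hashing estimates the size $t$ of an intersection from short summaries of the individual sets. Large intersections are best served by many samples with short signatures, and small intersections by fewer samples with long signatures. A summary, however, is built before $t$ is known. We ask: *Which trade-offs between the errors at different intersection sizes can a single summary achieve?*

We answer this for sets of at most $n$ elements from a large universe, assuming shared randomness. The results cover accuracy requirements that give small relative error and correspond to samples much smaller than $n$.

- Suppose the mean squared error must be at most $nt/k(\log(n/t))$, where $k$ is nonincreasing and constant on $[0,2]$. The optimal summary size is within a constant factor of the *area under $k$*. The factor tends to 1 when the area is large compared with $k(0)$ and the two conditions above hold with growing margins. The lower bound applies to arbitrary summaries of two sets, and the upper bound to any number of sets.
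- Consequently, no summary is optimal for all $t$. Over $t_0\le t\le n/2$, the best summary loses a factor $(1+o(1))\ln\ln(n/t_0)$ in mean squared error, as $n/t_0\to\infty$, against summaries of equal size that are told $t$ within a factor two.

## 1. INTRODUCTION

A database can estimate how many records satisfy a conjunction of predicates by keeping a small summary of the records that satisfy each predicate. One summary then takes part in many queries. The summary for "shipped in May" may be combined with a predicate that keeps half of its records, and later with predicates that keep one in a million.

Pagh, Stöckel and Woodruff [16] studied how small such summaries can be. Their model stresses that preprocessing has no knowledge of the intersection size $t$, whereas their lower bound treats one value of $t$ at a time. This leaves a question:

*What does it cost to build a summary without knowing how large the intersection will be?*

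**Motivation.** Take a coordinated sample of $k$ elements from each set of size $n$. It estimates $t$ with variance about $nt/k$. Sampled elements can be replaced by hashed signatures, and about $\log(n/t)$ bits per signature keep false matches rarer than true ones. Each accuracy requirement thus suggests a rectangle of $k$ samples by $\log(n/t)$ bits. Different values of $t$ suggest rectangles of different shapes. One might hope for an encoding that serves them all in the space of the largest. We show that it must pay for their union.

### 1.1 Brief history

Min-wise hashing is due to Broder [2]. Li and König [11] showed that a few bits per sample suffice for two sets of constant similarity, and Li, König and Gui [12] treated three sets. For relative error $\varepsilon$ and $m$ sets, [16] gives a lower bound of $\Omega(\varepsilon^{-2}n/t)$ bits and an upper bound larger by a factor $O(\log m\,\log(n/\varepsilon t))$. The effect studied here lies inside that gap.

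### 1.2 Our contribution

We first show that the costs of different intersection sizes add up. The hard set is the last member of a chain of nested random sets. A query with a small intersection can probe any one of many links of the chain, so the summary must carry separate information about each.

We then match this bound with a min-wise summary whose signature lengths decrease as the hash values increase. Its size does not depend on the number of sets in a query. In the parameter range of Definition 2, the two bounds agree up to constants for every error profile. They are sharp enough to give the leading constant in the cost of not knowing $t$.

## 2. PREVIOUS WORK

**Problem definition.** Logarithms are binary unless written $\ln$. A *scheme of size $s$* maps each $S\subseteq[u]$ with $|S|\le n$ to an $s$-bit summary. It uses shared randomness $W$, which is independent of the sets and is not charged to the space. A *query* consists of sets $S_1,\dots,S_m$ with $m\ge2$. From their summaries and $W$, the scheme computes an estimate $\hat t$ of $t=|S_1\cap\dots\cap S_m|$. The *depth* of the query is $x=\log(n/t)$.

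**Definition 1.** A *profile* is a nonincreasing function $k:[0,D]\to(0,\infty)$ that is constant on $[0,2]$, where $D\ge2$ is an integer. Its *area* is $A=\int_0^Dk(x)\,dx$. A scheme *achieves* $k$ if every query of depth $x\le D$ satisfies
$$\mathbb E(\hat t-t)^2\le nt/k(x).$$
It *weakly achieves* $k$ if every such query satisfies $\Pr[(\hat t-t)^2\le nt/k(x)]\ge2/3$. We add "on $[a,D]$" when only those depths are required.

**Definition 2.** A profile is *$C$-admissible* if $k(D)\ge C2^D$ and $k(0)\le n/C$.

The first condition makes the root mean squared relative error at most $C^{-1/2}$ throughout. The second says that the accuracy is that of a sample much smaller than $n$.

### 2.1 Lower bounds

The bound of [16] comes from composing the Index and GapAnd communication problems. An extra logarithm is known to appear in one-way communication about sparse sets, for instance in disjointness [5].

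Two papers are closest to our argument. Hadar, Liu, Polyanskiy and Shayevitz [8] found the leading constant for estimating the correlation of unbiased bits. They combine strong data processing, Cramér–Rao bounds, and a shift of the correlation by common randomness. Lemma 9 follows this approach. Liu [13] proved a logarithmic one-way overhead for sparse correlated bits, which is the phenomenon behind the factor $\log(n/t)$ at a single depth. Both papers treat one scale at a time. The new step here is to add the costs of all scales for a single summary.

### 2.2 Min-wise hashing techniques

Coordinated sampling gives variance $O(nt/k)$ with $k$ stored words, and extends to inner products [1, 4]. Section 5.2 of [16] shortens the words to signatures of one common length. We use unequal lengths and remove the bias of the short signatures by the multilevel Monte Carlo method of Heinrich [9] and Giles [7]. We also borrow the use of one Poisson process per element from Ertl [6]. Section 6 uses floating-point hash values in the spirit of HyperMinHash [18].

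### 2.3 Costs of unknown parameters

Membership filters need about $\log\log n$ additional bits per element when the set size is unknown in advance [15]. Adapting to unknown smoothness can cost extra communication in distributed statistics [3, 17]. In our problem the encoder sees its whole set, and the unknown parameter depends on other sets. We know of no earlier bound on the cost of adapting to it.

## 3. OUR RESULTS

**Theorem 3.** *Let $k$ be a profile that is constant on $[0,a+1]$ for an integer $1\le a<D$, and let $u\ge n2^D$.*

*(a) For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that, if $k$ is $C$-admissible, every scheme achieving $k$ on $[a,D]$ has size at least $(1-\eta)A-Ck(0)$.*

*(b) If $k$ is $10^6$-admissible, every scheme weakly achieving $k$ on $[a,D]$ has size at least $A/6000$.*

*Both bounds hold for $m=2$, even if the estimator is given the second set in full.*

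Every profile qualifies with $a=1$. Larger $a$ shows that a scheme pays for the whole area even if it only serves deep queries.

**Theorem 4.** *For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that every profile with $k(D)\ge C2^D$ is achieved, for all $m$ simultaneously, by a scheme of size at most $(1+\eta)A+Ck(0)$.*

**Corollary 5.** *There is an absolute constant $C$ for which the following hold.*

*(a) If $k$ is $C$-admissible and $u\ge n2^D$, the optimal size for achieving $k$, or for weakly achieving it, is $\Theta(A)$.*

*(b) Let $t_0\le n/4$, $C\le\varepsilon^{-2}\le t_0/C$ and $u\ge n^2/t_0$. The optimal size for relative error $\varepsilon$ with probability $2/3$ on every query with $t\ge t_0$ is $\Theta(\varepsilon^{-2}(n/t_0)\log(n/t_0))$, however many sets a query contains.*

Part (b) closes the gap in [16] in this range.

Part (a) gives an integral test. Let $\varphi$ be positive and nondecreasing. Ask for mean squared error $O(\varphi(x)\,nt/s)$ at depths $2\le x\le D$, with a constant independent of $D$, where $s$, then $n$, then $u$ are sufficiently large. Theorems 3(b) and 4, applied to a profile proportional to $s/\varphi(\max\{3,x\})$, show that this is possible exactly when $\int^\infty dx/\varphi(x)<\infty$. So $\varphi(x)=x\log^2x$ is possible and $\varphi(x)=x\log x$ is not. A summary tuned to a single depth attains $\varphi(x)=x$ there.

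To measure the loss exactly, let $\kappa_s(j)$ be the supremum of those $\kappa$ for which some scheme of size $s$ has mean squared error at most $nt/\kappa$ at all depths in $[j,j+1]$. This is the accuracy available when $t$ is known within a factor two. Call a scheme of size $s$ *$\rho$-competitive on $[a,D]$* if its mean squared error on $[j,j+1]$ is at most $\rho\,nt/\kappa_s(j)$ for every integer $a\le j<D$.

**Theorem 6.** *Let $D\to\infty$, with $D^22^D\le s\le n/D$ and $u\ge n2^D$. Uniformly over integers $1\le a<D$, the infimum of the attainable competitive ratios on $[a,D]$ is*
$$(1+o(1))\left(1+\ln\frac Da\right).$$
*This holds both for two-set queries and for queries with any number of sets.*

For $a=1$ and $t_0=n2^{-D}$, the ratio is $(1+o(1))\ln\ln(n/t_0)$. It reaches $(1+o(1))\ln\ln s$ when $s=D^22^D$. Serving all ratios $n/t$ between $2^a$ and its square costs a factor tending to $1+\ln2$.

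Corollary 5 and Theorem 6 are derived in Appendix A. We do not determine the leading constant when $A=O(k(0))$, and we do not treat hash functions of limited independence.

## 4. LOWER BOUND

### 4.1 Preliminaries

Information is measured in bits. Let $d(z\|\beta)$ be the relative entropy between Bernoulli distributions with means $z$ and $\beta$. We use the standard fact that the relative entropy of a distribution from a product distribution is at least the sum of the relative entropies of the marginals.

**Fact 7.** *For $0<\beta\le1/2$ and $0\le z\le1$, we have $d(z\|\beta)\ge(z-\beta)^2\log(1/\beta)$.*

*Proof.* The refined Pinsker inequality of Ordentlich and Weinberger [14] states that
$$d(z\|\beta)\ge(z-\beta)^2\,\frac{\log((1-\beta)/\beta)}{1-2\beta},$$
with the limiting value at $\beta=1/2$. The fraction is at least $\log(1/\beta)$, because $-\log(1-\beta)\le2\beta\le2\beta\log(1/\beta)$. ∎

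### 4.2 A chain of random sets

Fix $0<\gamma\le1/10$ and an integer $L\ge1$. Put
$$\alpha=2^{-L},\qquad h=\lfloor(D-1)/L\rfloor,\qquad n'=\lceil(1-\gamma)n\rceil.$$
Let $V_h\subseteq[u]$ be a fixed set of size $n'2^{hL}$. For $j=h,\dots,1$, form $V_{j-1}$ by keeping each element of $V_j$ independently with probability $\alpha$. The set to be summarized is $X=V_0$.

Let $M$ consist of $W$ and the summary of $X$, using the summary of $\emptyset$ if $|X|>n$. Define
$$I_j=I(V_{j-1};M\mid V_j).$$

**Lemma 8.** $\sum_{j=1}^hI_j\le s$.

*Proof.* Since $W$ is independent of the chain, $I(V_0,\dots,V_h;M)\le s$. By the chain rule, the left side equals $\sum_jI(V_{j-1};M\mid V_j,\dots,V_h)$. Given $V_j$, the pair $(V_{j-1},M)$ is independent of $V_{j+1},\dots,V_h$, so the $j$th term is $I_j$. ∎

### 4.3 Probing one link

Fix $j$, and write $V=V_j$ and $Z=V_{j-1}$. The second set of the query will be a random subset of $V$ tilted toward $Z$.

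Fix $q>0$, and consider $p\in[q,\alpha]$ such that
$$q_0=\frac{q-\alpha p}{1-\alpha}>0.$$
Given the chain and $M$, form $Y$ by independent choices. Include each element of $Z$ with probability $p$, and each element of $V\setminus Z$ with probability $q_0$. Given only $V$, every element of $V$ is included with probability $q$, whatever $p$ is. Thus the tilt can be detected only through what $M$ says about $Z$.

**Lemma 9.** *Let $F=F(M,Y)$ be bounded, and let $\mu(p)=\mathbb E_pF$. Then*
$$\mu'(p)^2\le\frac{I_j\operatorname{Var}_pF}{(1-\alpha)^4Lq_0}.$$

*Proof.* Let $Z_v$ be the indicator of $v\in Z$, and let $\Delta_v=F(M,Y\cup\{v\})-F(M,Y)$. Given $(V,Z,M)$, the mean of $F$ is multilinear in the inclusion probabilities. Its derivative in the inclusion probability $r$ of $v$ is the conditional mean of $\Delta_v/(1-r)$. Hence
$$\mu'(p)=\mathbb E\sum_{v\in V}\left(\frac{Z_v}{1-p}-\frac{\alpha(1-Z_v)}{(1-\alpha)(1-q_0)}\right)\Delta_v .$$
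Define $\beta$ by $\frac{\beta}{1-\beta}=\frac{\alpha(1-p)}{(1-\alpha)(1-q_0)}$. Since $q_0\le p$, we have $\beta\le\alpha$. The formula becomes
$$\mu'(p)=\frac{1}{(1-p)(1-\beta)}\,\mathbb E\sum_{v\in V}(Z_v-\beta)\Delta_v.\tag{1}$$

Generate $Y$ as $B\cup G$, by independent choices. The set $B$ contains each element of $V$ with probability $q_0$. The set $G$ contains each element of $Z$ with probability $1-(1-p)/(1-q_0)$. Put
$$\Phi=(V,G,M),\qquad z_v=\mathbb E[Z_v\mid\Phi],\qquad f_v=\mathbb E[\Delta_v\mid\Phi].$$
We have $\Delta_v=0$ for $v\in G$, and $B$ is independent of $Z$ given $\Phi$. The expectation in (1) therefore equals
$$\mathbb E\sum_{v\in V\setminus G}(z_v-\beta)f_v.\tag{2}$$

Given $(V,G)$, the bits $Z_v$ for $v\in V\setminus G$ are independent, and Bayes' rule gives them mean $\beta$. By Fact 7 and $\log(1/\beta)\ge L$,
$$L\,\mathbb E\sum_{v\in V\setminus G}(z_v-\beta)^2\le\mathbb E\sum_{v\in V\setminus G}d(z_v\|\beta)\le I(Z;M\mid V,G)\le I_j.\tag{3}$$
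The last step holds because $G$ and $M$ are independent given $(V,Z)$.

Given $\Phi$, the variables $\xi_v=(\mathbf 1[v\in B]-q_0)/\sqrt{q_0(1-q_0)}$ are orthonormal with mean zero. Moreover $\mathbb E[F\xi_v\mid\Phi]=f_v\sqrt{q_0/(1-q_0)}$. Bessel's inequality gives
$$q_0\,\mathbb E\sum_{v\in V\setminus G}f_v^2\le\mathbb E\operatorname{Var}(F\mid\Phi)\le\operatorname{Var}F.\tag{4}$$
Apply Cauchy–Schwarz to (2), and use (3), (4) and $p,\beta\le\alpha$. ∎

### 4.4 Proof of Theorem 3

**Lemma 10.** *In the setting of Theorem 3, let $k$ be $C$-admissible with $C\ge4\gamma^{-4}$. Let $1\le j\le h$ and $\kappa=k(jL+1)$.*

*(a) If the scheme achieves $k$ on $[a,D]$, then $I_j\ge(1-4\alpha-8\gamma)L\kappa$.*

*(b) If it weakly achieves $k$ on $[a,D]$, and $L=1$, $\gamma=1/10$, $C=10^6$, then $I_j\ge\kappa/2000$.*

*Proof.* Set
$$y=\max\{a,jL\},\qquad\tau=\tfrac34n2^{-y},\qquad q=\tau/n',\qquad\sigma=(1+2\gamma)\sqrt{n\tau/\kappa}.$$
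Then $y+1\le D$ and $k(y+1)=\kappa$. Admissibility gives $C2^{y+1}\le\kappa\le n/C$, and so
$$\tau\ge C^2,\qquad\sigma\le\tau/\sqrt C\le\gamma^2\tau/2.$$
Let $p$ range over $[q,(1+\gamma)q]$. Then $p\le2^{-y}\le\alpha$ and $q_0\ge(1-\gamma)q$, so Lemma 9 applies.

The variables $|X|$, $|Y|$ and $t=|X\cap Y|$ are binomial. Their means are $n'$, $\tau2^{jL}\le3n/4$ and $n'p$, respectively. Call $(X,Y)$ *good* if both sets have size at most $n$ and $t$ lies in
$$U=[(1-\gamma)\tau,\ (1+2\gamma)\tau].$$
By Chebyshev's inequality,
$$\Pr[\text{not good}]\le\frac4{\gamma^2n}+\frac{12}n+\frac2{\gamma^2\tau}\le\frac7{\gamma^2\tau}.\tag{5}$$
A good pair has depth in $[y,y+1]\subseteq[a,D]$, where $k\ge\kappa$. The pair is independent of $W$, so the guarantee of the scheme applies conditionally on it. We regard $\hat t$ as a function of $(M,Y)$, equal to $0$ if $|Y|>n$.

(a) Let $F$ be the point of $U$ nearest to $\hat t$. On good pairs $|F-n'p|\le|\hat t-t|+|t-n'p|$. On all pairs $|F-n'p|\le3\gamma\tau$. By (5),
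$$\|F-n'p\|_2\le(1+\gamma)\sqrt{n\tau/\kappa}+\sqrt{2\tau}+\sqrt{63\tau}\le\sigma,$$
where the last step uses $\gamma\sqrt{n/\kappa}\ge10$. Thus $\operatorname{Var}_pF\le\sigma^2$ and $|\mu(p)-n'p|\le\sigma$ for all $p$ in the range. It follows that
$$\mu((1+\gamma)q)-\mu(q)\ge\gamma\tau-2\sigma\ge(1-\gamma)\gamma\tau.$$
So some $p$ has $\mu'(p)\ge(1-\gamma)n'$. Lemma 9 now gives
$$I_j\ge(1-\alpha)^4(1-\gamma)^3L\,\frac{n'\tau}{\sigma^2}\ge\frac{(1-\alpha)^4(1-\gamma)^4}{(1+2\gamma)^2}L\kappa\ge(1-4\alpha-8\gamma)L\kappa.$$

(b) Let $p_1=q+4\sigma/n'\le(1+\gamma)q$, and let $F$ be the indicator of $\hat t>\tau+2\sigma$. For any $p$ in the range, both $|t-n'p|<\sigma$ and $|\hat t-t|\le\sigma$ hold except with probability at most
$$\frac13+\frac{700}\tau+\frac{2\tau}{\sigma^2}<\frac38.$$
Hence $\mu(p_1)-\mu(q)\ge1/4$, and some $p$ has $\mu'(p)\ge n'/(16\sigma)$. Since $\operatorname{Var}F\le1/4$, Lemma 9 gives $I_j\ge0.9\,n'\tau/(1024\sigma^2)\ge\kappa/2000$. ∎

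*Proof of Theorem 3.* For (a), choose $L$ and $\gamma$ with $4\alpha+8\gamma\le\eta$, and take $C=\max\{4\gamma^{-4},L+1\}$. The intervals $[jL+1,(j+1)L+1)$ for $1\le j\le h$ cover $[L+1,D]$. Since $k$ is nonincreasing, Lemmas 8 and 10 give
$$s\ge(1-\eta)\sum_{j=1}^hLk(jL+1)\ge(1-\eta)\bigl(A-(L+1)k(0)\bigr).$$
For (b), the same lemmas give $s\ge\frac1{2000}\sum_{j=2}^Dk(j)$. Since $k(0)=k(2)$, this sum is at least $A/3$. ∎

## 5. UPPER BOUND

We first build one estimator for each integer depth. A small independent sample then chooses among them. Finally we enforce a fixed summary length without taking a union bound over the sets.

Put $\gamma=\eta/11$, and fix an integer $L$ with $36\cdot2^{(5-L)/2}\le\gamma$. The constant $C$ will be sufficiently large in terms of $\gamma$ and $L$. In this section $n$ need not be an integer.

### 5.1 Signatures of decreasing length

The shared randomness gives each element of $[u]$ an independent rate-one Poisson process on $(0,\infty)$. Its points serve as hash values. Each point carries an independent, uniformly random infinite bit string, its *signature*. The points of a set are those of its elements. *Row $i$* consists of the points in $((i-1)/n,\,i/n]$. Rows are independent and identically distributed, and a set has at most one point per row in expectation.

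Given integer *widths* $K_0\ge\dots\ge K_D\ge1$, define for $1\le i\le K_0$
$$\ell_i=\max\{y:K_y\ge i\}+L+\lceil2\log(K_0/i)\rceil.$$
The *table* of a set lists, for each row $i\le K_0$, the first $\ell_i$ signature bits of each of its points in that row. Each entry is preceded by a 1, and each row ends with a 0. Since $\sum_i2\log(K_0/i)<3K_0$, the expected length is at most
$$\sum_{i=1}^{K_0}(\ell_i+2)\le\sum_{y=1}^DK_y+(L+6)K_0.\tag{6}$$

Fix a query. A string is *common* in row $i$ if every $S_j$ has a point in that row whose signature begins with it. Let $N_{i,\ell}$ be the number of common strings of length $\ell$. Let $N_i$ be the number of points of $\bigcap_jS_j$ in row $i$, a Poisson variable with mean $t/n$.

**Lemma 11.** *For every $m$, we have $\mathbb E|N_{i,\ell}-N_i|\le2^{-\ell}$ and $\mathbb E(N_{i,\ell}-N_i)^2\le3\cdot2^{-\ell}$.*

*Proof.* For $v\in S_1$ outside the intersection, fix an index $w(v)$ with $v\notin S_{w(v)}$. For $v$ in the intersection, put $w(v)=1$. A *clash* is an ordered pair of distinct points in row $i$ whose signatures agree in the first $\ell$ bits, where the first point belongs to some $v\in S_1$ and the second to $S_{w(v)}$. Let $Q$ count the clashes, and let $R$ count the points of $S_1$ in the row.

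Every common string comes from a point of $S_1$. That point either belongs to the intersection or begins a clash, so $N_{i,\ell}\le N_i+Q$. The intersection points that begin no clash give distinct common strings, so $N_{i,\ell}\ge N_i-Q$. Both counts lie in $[0,R]$. Hence $|N_{i,\ell}-N_i|\le\min\{Q,R\}$.

At most $n^2$ ordered pairs of elements can give a clash, and each gives $n^{-2}2^{-\ell}$ clashes in expectation. So $\mathbb EQ\le2^{-\ell}$. By the Mecke formula [10], in an expected sum over pairs of distinct points, the remaining points are distributed as an independent copy of the process. Therefore $\mathbb E[QR]\le(2+\mathbb ER)\,\mathbb EQ\le3\cdot2^{-\ell}$. ∎

For $0\le y\le D$, put $\ell=y+L$, $J=\lfloor2\log K_y\rfloor$ and $r_j=\lfloor K_y2^{-j/2}\rfloor$. Define
$$T_y=\frac n{r_0}\sum_{i\le r_0}N_{i,\ell}+\sum_{j=1}^J\frac n{r_j}\sum_{i\le r_j}\bigl(N_{i,\ell+j}-N_{i,\ell+j-1}\bigr).$$
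If $i\le r_j$ then $\ell_i\ge\ell+j$, so the tables determine $T_y$.

**Lemma 12.** $\|T_y-t\|_2\le\sqrt{nt/K_y}+36\,n\sqrt{2^{-y-L}/K_y}$.

*Proof.* Write $\delta=n\sqrt{2^{-\ell}/K_y}$. The expectations telescope to $\mathbb ET_y=n\,\mathbb EN_{1,\ell+J}$. By Lemma 11, the bias is at most $n2^{-\ell-J}\le2\delta$.

The first term of $T_y$ has standard deviation at most $\sqrt{nt/K_y}+\sqrt3\,\delta$. Each difference in the $j$th correction has second moment at most $18\cdot2^{-\ell-j}$, and $r_j\ge K_y2^{-j/2}/2$. That correction therefore has standard deviation at most $6\cdot2^{-j/4}\delta$. The triangle inequality completes the proof, since $2+\sqrt3+6\sum_{j\ge1}2^{-j/4}<36$. ∎

### 5.2 Choosing the depth

The summary consists of two tables with independent randomness. The *main* table has widths $K_y=\lceil(1+5\gamma)k(y)\rceil$. The *pilot* table has widths $P_y=\lceil\gamma K_y\rceil$. The estimator proceeds as follows.

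1. Say that level $y$ *passes* if at least $P_y2^{-y}/8$ of the first $P_y$ pilot rows have a common string of length $y+L$.
2. If no level passes, output 0.
3. Otherwise let $\hat y$ be the smallest passing level. Compute $T_{\hat y}$ from the main tables, and output the nearest point of $[0,n2^{-\hat y}]$.

**Lemma 13.** *For a query of depth $x\le D$, with $y^*=\lfloor x\rfloor$, the mean squared error is at most $(1+4\gamma)\,nt/K_{y^*}$.*

*Proof.* We have $2^{-y^*-1}<t/n\le2^{-y^*}$. Suppose first that $y^*-4\le\hat y\le y^*$. Then $t\le n2^{-\hat y}\le32t$ and $K_{\hat y}\ge K_{y^*}$, and the rounding in step 3 cannot increase the error. The main tables are independent of $\hat y$. So Lemma 12 bounds the conditional mean squared error by $(1+\gamma)^2nt/K_{y^*}$.

At level $y^*$, a pilot row has a common string with probability at least $1-e^{-t/n}\ge2^{-y^*}/4$. At a level $y\le y^*-5$, this probability is at most $t/n+2^{-y-L}\le2^{-y}/16$. By Chernoff bounds, the probability that $y=y^*$ fails, or that a given $y\le y^*-5$ passes, is at most $\exp(-P_y2^{-y}/48)$.

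If $\hat y>y^*$ or no level passes, then $y^*$ has failed and the error is at most $n2^{-y^*}$. If $\hat y\le y^*-5$, the error is at most $n2^{-\hat y}$. Put $\omega=K_{y^*}2^{-y^*}\ge C$. For large $C$, these cases contribute at most
$$n^24^{-y^*}\sum_{j\ge0}4^j\exp(-\gamma\omega2^j/48)\le n^24^{-y^*}\frac\gamma{2\omega}\le\frac{\gamma nt}{K_{y^*}}.$$
Finally, $(1+\gamma)^2+\gamma\le1+4\gamma$. ∎

### 5.3 Proof of Theorem 4

Let $\lambda$ be the sum of the bounds (6) for the two tables. A set *overflows* if its tables need more than $\lambda+K_0$ bits. An overflowing set stores only a flag, and the estimator treats it as having every string in every row. When $m$ is huge, some sets may well overflow. We show that this rarely matters.

**Lemma 14.** *For every query, overflow changes the output with probability at most $\gamma/K_0^2$.*

*Proof.* Since $D\le\log K_0$, each entry takes at most $\Lambda=3\log K_0+L+2$ bits. The length of a set's tables is a constant plus a weighted sum of at most $2K_0$ independent Poisson variables, with means at most 1 and weights at most $\Lambda$. For $0<\theta\le1/\Lambda$, its centered moment generating function is at most $\exp(2K_0\theta^2\Lambda^2)$. Taking $\theta=1/(4\Lambda^2)$ shows that a fixed set overflows with probability at most $\zeta=\exp(-K_0/(8\Lambda^2))$.

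The output depends only on which strings are common in which rows. At most $2K_02^\Lambda$ pairs of a row and a string are relevant. Fix one pair, and condition on all points in that row whose signatures begin with that string.

If the string is common, overflow leaves it common. Otherwise the conditioning determines the first set $S_j$ that lacks it, and the string can become common only if $S_j$ overflows. This set has no points of the conditioned kind, and its other points retain their original distribution. Its conditional overflow probability is therefore at most $\zeta$.

A union bound over the pairs gives $2K_02^\Lambda\zeta$. This is at most $\gamma/K_0^2$ for large $C$, because $K_0\ge C$. ∎

All outputs lie in $[0,n]$, and $t/n\ge2^{-D}\ge1/K_0$. So overflow adds at most $\gamma n^2/K_0^2\le\gamma nt/K_{y^*}$ to the mean squared error. With Lemma 13, the total is at most $(1+5\gamma)nt/K_{y^*}\le nt/k(x)$.

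Since $\sum_{y=1}^Dk(y)\le A$ and $D\le k(0)$, the size is
$$\lambda+K_0+1\le(1+\gamma)(1+5\gamma)A+O(Lk(0))\le(1+\eta)A+Ck(0).\qquad∎$$

## 6. SETS OF UNKNOWN SIZE

In [16], the role of $n$ is played by the size of the largest set in the query, which is also unknown during preprocessing. This second unknown costs only an additive term.

**Theorem 15.** *For every $\eta\in(0,1)$ there is $C$ with the following property. For every profile with $k(D)\ge C2^D$, all subsets of $[u]$ can be summarized in $(1+\eta)A+Ck(0)+O(\log\log u)$ bits so that the guarantee of Theorem 4 holds for each query with $n=\max_j|S_j|$.*

*Proof.* Let $c_*=\lceil1/\gamma\rceil$. A *scale* is a number $c2^f$ with $c,f$ integers and $c_*\le c<2c_*$. Consecutive scales differ by a factor at most $1+\gamma$.

We apply Section 5 to the profile $k'(x)=(1+\gamma)k(\max\{0,x-1\})$ on $[0,D+1]$, whose area is $(1+\gamma)(A+k(0))$. A query uses the smallest scale $\nu\ge n$ in place of $n$. Its mean squared error is then at most $\nu t/k'(\log(\nu/t))\le nt/k(\log(n/t))$.

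A set $S$ stores the smallest scale $\nu_0\ge\max\{1,|S|\}$, and its tables at that scale. We add enough information to recover its tables at scale $\nu$. Consider a table with $K$ rows. If the query has depth at most $D$, then $n\le2^D|S|$. So $1\le\nu/\nu_0\le2^{D+1}\le K$ for large $C$.

A point in row $i$ at scale $\nu_0$ lies in a row $i'\ge i$ at scale $\nu$, so its stored signature is long enough. The point is needed only if $i'\le K$. This forces $\nu/\nu_0\le2K/i$, using the preceding bound when $i=1$. Divide row $i$ into $(2c_*)!\,2^{\lceil\log(4K/i)\rceil}$ equal cells. For every scale $\nu\le2K\nu_0/i$, each cell lies within a single row at scale $\nu$. It therefore suffices to store each point's cell.

This takes $\log(K/i)+O_\eta(1)$ bits per point, and adds $O_\eta(K)$ to $\lambda$. Entries still have $O_\eta(\log K_0)$ bits. The proof of Lemma 14 applies with the conditioning done on rows at scale $\nu$. Rescaling $\eta$ gives the stated size. ∎

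## 7. REFERENCES

[1] A. Bessa, M. Daliri, J. Freire, C. Musco, C. Musco, A. Santos, and H. Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. In *PODS*, 2023.

[2] A. Z. Broder. On the resemblance and containment of documents. In *SEQUENCES*, 1997.

[3] T. T. Cai and H. Wei. Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Ann. Statist.*, 50(2):698–725, 2022.

[4] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Sampling methods for inner product sketching. arXiv:2309.16157.

[5] A. Dasgupta, R. Kumar, and D. Sivakumar. Sparse and lopsided set disjointness via information theory. In *APPROX-RANDOM*, 2012.

[6] O. Ertl. BagMinHash: minwise hashing algorithm for weighted sets. In *KDD*, 2018.

[7] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56(3), 2008.

[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

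[9] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

[10] G. Last and M. Penrose. *Lectures on the Poisson Process*, Chapter 4. Cambridge University Press, 2017.

[11] P. Li and A. C. König. Theory and applications of b-bit minwise hashing. *Commun. ACM*, 54(8):101–109, 2011.

[12] P. Li, A. C. König, and W. Gui. b-bit minwise hashing for estimating three-way similarities. In *NIPS*, 2010.

[13] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

[14] E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inf. Theory*, 51(5), 2005.

[15] R. Pagh, G. Segev, and U. Wieder. How to approximate a set without knowing its size in advance. In *FOCS*, 2013.

[16] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

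[17] B. Szabó and H. van Zanten. Distributed function estimation: adaptation using minimal communication. *Math. Stat. Learn.*, 5:159–199, 2022.

[18] Y. W. Yu and G. M. Weber. HyperMinHash: MinHash in LogLog space. arXiv:1710.08436.

## APPENDIX

## A. CONSEQUENCES OF THE AREA BOUNDS

*Proof of Corollary 5.* By Markov's inequality, achieving $3k$ implies weakly achieving $k$. Also $A\ge2k(0)$. Part (a) follows from Theorems 3(b) and 4, applied to constant multiples of $k$.

For the lower bound in (b), use Theorem 3(b) with $D=\lfloor\log(n/t_0)\rfloor$, $a=D-1$ and the constant profile $2^{D-1}\varepsilon^{-2}$. For the upper bound, use Theorem 4 with $D=\lceil\log(n/t_0)\rceil$ and the constant profile $3\cdot2^D\varepsilon^{-2}$. ∎

*Proof of Theorem 6.* Fix a small $\eta>0$, and let $C$ serve for both Theorems 3(a) and 4. Put $H=1+\ln(D/a)$. Every profile below takes values between $\Omega(s/(D\log D))$ and $O(s)$. Since $D^22^D\le s\le n/D$, each is admissible with any fixed constant once $D$ is large.

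**The benchmark.** Apply Theorems 3 and 4, with a smaller value of $\eta$, to constant profiles of order $s/j$ on $[0,j+1]$. In Theorem 3 take the required depths to be $[j,j+1]$. This gives an absolute constant $c\ge2$ and an integer $j_0=j_0(\eta)$ such that
$$\kappa_s(j)\le\frac{cs}j\quad(1\le j<D),\qquad\frac{(1-\eta)s}j\le\kappa_s(j)\le\frac{(1+\eta)s}j\quad(j_0\le j<D).$$
Let $a_0=\max\{j_0,\lceil(C+1)/\eta\rceil\}$. Note that $H\to\infty$ uniformly over $a<a_0$.

**Upper bound.** Let $g(j)=c/j$ for $j<j_0$, and $g(j)=(1+\eta)/j$ otherwise. A scheme of size $s$ that achieves the profile
$$k(x)=\frac s\rho\,g(\max\{a,\lceil x\rceil-1\})$$
is $\rho$-competitive. Theorem 4 achieves this profile with size at most
$$(1+\eta)\frac s\rho\left[(a+1+C)g(a)+\sum_{j=a+1}^{D-1}g(j)\right].$$
If $a\ge a_0$, the bracket is at most $(1+\eta)(H+\eta)$. If $a<a_0$, it is at most $(1+\eta)H+O_\eta(1)$. In both cases it is at most $(1+\eta)^2H$ for large $D$. So $\rho=(1+\eta)^3H$ is attainable.

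**Lower bound.** Suppose a scheme is $\rho$-competitive. By the definition of $\kappa_s$ we have $\rho\ge1$, and we may assume $\rho\le H$. With $a'=\max\{a,a_0\}$, the scheme achieves
$$k(x)=\frac{(1-\eta)s}{\rho\max\{x,a'+1\}}$$
on $[a',D]$. This profile has $Ck(0)\le\eta s/\rho$. For large $D$, its area is
$$(1-\eta)\frac s\rho\left(1+\ln\frac D{a'+1}\right)\ge(1-\eta)^2\frac{Hs}\rho.$$
The inequality uses $\ln(1+1/a)\le\eta$ when $a\ge a_0$, and $H\to\infty$ otherwise. Theorem 3(a) now gives $\rho\ge(1-\eta)^3H-\eta$. Since $H\ge1$ and $\eta$ was arbitrary, the theorem follows. ∎
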